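\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\lo}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\Adj}{\mathit{Adj}}

\title{One interleaving per partial order in safe \{P,A\}-Time Petri nets,\\ and the limits for T-Time Petri nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the redundancy due to interleaving can be removed entirely from a finite abstraction of a safe time Petri net with closed intervals and strong semantics. Boucheneb and Barkaoui showed that, in P-TPN and A-TPN, the contracted state classes reached by the interleavings of a set of concurrent transitions have a convex union. We prove that every safe P-TPN or A-TPN has a finite graph with exactly one accepting path for each finite partial-order run without dead tokens. This path is firable, and its last node gives the exact union of the classes reached by all interleavings of the run. The graph has singly exponential size, and nothing is assumed about cycles or about how often components synchronize. A finite graph with one firable accepting path per partial-order run also exists for every safe asymmetric-choice T-TPN, although convexity fails there. It does not exist for all safe T-TPN: in one fixed net, every exact finite graph keeps exponentially many interleavings of some runs. Whether it exists for a given safe T-TPN and target marking is undecidable.
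\end{abstract}

\section{Introduction}

Time Petri nets describe concurrent real-time systems by attaching intervals to places, arcs or transitions (P-TPN, A-TPN and T-TPN). Their analysis relies on finite abstractions such as the contracted state class graph (CSCG) \cite{BR07}. This graph has a path for every firable sequence. A single concurrent execution therefore appears once for each firable ordering of its independent transitions, in general with different state classes.

Without time, this redundancy can be removed completely. The sequences that differ only in the order of independent transitions form a \emph{trace}, or partial-order run. The lexicographically least members of the traces form a regular language \cite{AK79}, which is recognized by sleep sets \cite{God96}. A safe untimed net thus has a finite graph with one path per trace. With time, this method breaks down. The least member of a trace need not be firable, and whether some member is firable may depend on unbounded counts of transitions.

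In \cite{BBM06}, the authors proved that the zones reached by all interleavings of a run of timed automata have a convex union, and proposed to merge them during a breadth-first search. In \cite{BB10}, Boucheneb and Barkaoui established convexity in the CSCG of P-TPN and A-TPN, for a set of concurrently firable transitions, with the aim of reducing the redundancy of interleaving. For T-TPN, such unions need not be convex \cite{BB08}.

The difficulty is to combine exactness on traces with finiteness. Local-time zones \cite{BJLY98} and event zones \cite{LNZ05} give the same symbolic state to all members of a trace, but there may be infinitely many such states. The algorithms of \cite{LNZ05,GHSW19} terminate through subsumptions designed to preserve reachability. In \cite{GHSW22}, the authors showed that, under mild conditions, no finite abstraction of local-time zones supports partial-order methods for all networks, and restricted their method to networks whose local times stay a bounded distance apart. Stubborn sets have been applied in the states where time cannot pass \cite{BJLMS18}. The finite prefixes of \cite{CJ06} cover all safe T-TPN, but refine their processes with additional read arcs. To our knowledge, no earlier construction is finite, exact on traces and free of redundancy for all safe P-TPN.

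This paper gives such a construction and shows where it ceases to be possible. Call a trace \emph{feasible} if it has a firable member. Call a finite graph \emph{irredundant} if its accepting paths are firable and correspond one-to-one to the feasible traces. All nets are safe and have closed intervals, and all runs are finite and without dead tokens.
\begin{itemize}
\item Every P-TPN and every A-TPN has an irredundant graph of singly exponential size. Its final nodes carry the exact unions of CSCG classes over whole traces (Theorems \ref{thP} and \ref{thA}).
\item Every network of timed automata with local clocks and diagonal-free guards has a finite graph with one accepting path per feasible trace. The paths are firable if all constraints are non-strict (Theorem \ref{thN}).
\item Every asymmetric-choice T-TPN has an irredundant graph (Theorem \ref{thAC}).
\item Some T-TPN forces every exact finite graph to accept $2^m$ interleavings of a trace of length $O(m)$. Given a T-TPN and a target marking, the existence of an irredundant graph is undecidable (Theorem \ref{thT}).
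\end{itemize}
The idea is to let time choose the representative. Among the schedules of a trace that end at a given date, one is latest in every coordinate, and we list the transitions in its order. Being latest is a global property of a run, but a finite automaton can verify it. The obstacle of \cite{GHSW22} does not arise, because the graph never has to accept the other interleavings.

Several ingredients are classical: extreme solutions of difference constraints \cite{DMP91}, integer time for closed constraints \cite{HMP92}, reweighting by a potential \cite{Joh77}, pairing a forward with a backward automaton \cite{Sch61}, and timing constraints on processes \cite{AL00}. Rational trace languages without a regular set of unique representatives are also known \cite{BMS85}, and our lower bound uses pumping in the manner of \cite{Ogd68}.

Section 2 treats the P-TPN model. Section 3 carries the construction over to A-TPN and to timed automata. Section 4 deals with T-TPN, and Section 5 concludes.

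\section{P-Time Petri Nets}

\subsection{Definition and behavior}

A P-TPN is a tuple $(P,T,Pre,Post,M_0,Isp)$. Each transition $t$ has a nonempty preset $Pre(t)\subseteq P$ and a postset $Post(t)\subseteq P$. The initial marking is $M_0\subseteq P$. Each place $p$ has a residence interval $Isp(p)=[\lo Isp(p),\up Isp(p)]$ with nonnegative rational bounds, where the upper bound may be $\infty$. We scale all finite bounds to integers and let $K$ be the largest one.

Tokens are created with age $0$. A transition may fire if each of its input places $p$ holds a token whose age is in $Isp(p)$. Time may pass as long as no token becomes older than the upper bound of its place. A \emph{run} is a finite succession of delays and firings from the initial state. These are the finite behaviors of \cite{BB10} in which no token dies. A sequence $w\in T^*$ is \emph{firable} if it is the sequence of firings of a run.

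A sequence is \emph{legal} if, starting from $M_0$ and ignoring time, each of its transitions $t$ occurs at a marking $M$ with $Pre(t)\subseteq M$ and $(M-Pre(t))\cap Post(t)=\emptyset$. The next marking is then $(M-Pre(t))\cup Post(t)$. We assume that the net is \emph{safe}, that is, every firable sequence is legal.

Let $\Adj(t)=Pre(t)\cup Post(t)$. Transitions $t,t'$ are \emph{independent} if $\Adj(t)\cap \Adj(t')=\emptyset$. Two sequences are \emph{equivalent} if they are related by exchanges of adjacent independent transitions, and a \emph{trace} is an equivalence class. These exchanges preserve legality and the marking reached. We fix a set $F$ of target markings, by default the set of all markings. A trace is \emph{feasible} if it contains a firable sequence that leads to $F$.

A \emph{graph} is a finite automaton, with initial and final nodes, whose edges are labeled in $T\cup\{\chi\}$. The \emph{sequence} of a path is its label with the letters $\chi$ erased. A graph is \emph{exact} if the traces of the sequences of its accepting paths are precisely the feasible traces. It is \emph{irredundant} if, in addition, these sequences are firable and no two accepting paths have the same trace. The same definitions will be used for the other models.

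\subsection{Schedules and CSCG classes of a trace}

Let $w=t_1\dots t_n$ be legal and lead to $M$. Its \emph{events} are $0,\dots,n+1$, where $0$ is the start and $n+1$ is the end. We set $t_{n+1}=\fin$ and $\Adj(\fin)=P$. For $0\le i\le n$, let $\lambda_i(p)$ be the last event $j\in[1,i]$ with $p\in \Adj(t_j)$, or $0$ if there is none. A \emph{schedule} of $w$ is a vector $\tau\in\mathbb R^{n+2}$ such that
\begin{equation}\label{sys}
\tau_e-\tau_{\lambda_{e-1}(p)}\in I(p,t_e)\qquad\text{for } 1\le e\le n+1 \text{ and } p\in \Adj(t_e),
\end{equation}
where
\[
I(p,t)=\begin{cases}
Isp(p)&\text{if } t\in T \text{ and } p\in Pre(t),\\
[0,\up Isp(p)]&\text{if } t=\fin \text{ and } p\in M,\\
[0,\infty)&\text{otherwise.}
\end{cases}
\]
A schedule need not be nondecreasing. We identify the $k$-th occurrences of a transition in equivalent sequences. System (\ref{sys}) then depends only on the trace of $w$.

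The weighted digraph $G(w)$ has the events as vertices. A constraint $\tau_e-\tau_j\in[l,u]$ gives an arc $e\to j$ of weight $-l$ and, if $u<\infty$, an arc $j\to e$ of weight $u$. So an arc $x\to z$ of weight $c$ stands for $\tau_z-\tau_x\le c$. Its \emph{slack} under a schedule $\tau$ is $c-(\tau_z-\tau_x)\ge0$, and it is \emph{tight} if its slack is $0$. Let $dist(x,z)$ and $\sigma(x,z)$ be the least weight and the least total slack of a path from $x$ to $z$. Summing along paths gives
\begin{equation}\label{pot}
\sigma(x,z)=dist(x,z)-(\tau_z-\tau_x).
\end{equation}

A CSCG class consists of a marking $M$ and of constraints $\underline p-\underline q\le d_{pq}$ on the residence delays of its tokens. We write $U(w)$ for the union of the classes reached from the initial class by the firable sequences equivalent to $w$. The next proposition applies the convexity argument of \cite{BBM06,BB10} to a whole trace, and expresses the result in terms of slacks.

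\begin{proposition}\label{prSched}
Let $w$ be a legal sequence leading to $M$.
\begin{enumerate}
\item The nondecreasing schedules of $w$ are exactly the vectors of dates of the runs that fire $w$. Some sequence equivalent to $w$ is firable iff $w$ has a schedule.
\item Let $\tau$ be any schedule, $b_p=\lambda_n(p)$ and $\nu_p=\tau_{n+1}-\tau_{b_p}$. Then $U(w)$ is the class given, for distinct $p,q\in M$, by
\begin{equation}\label{cls}
d_{pq}=\up Isp(p)-\nu_p+\min\bigl(\sigma(n+1,b_p),\ \sigma(b_q,b_p)+\nu_q-\lo Isp(q)\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1. By legality, the token that event $e$ takes from $p$ was created by $\lambda_{e-1}(p)$. For nondecreasing $\tau$, system (\ref{sys}) says that each consumed token is used within its interval and that no remaining token is too old at the end. This is the definition of a run.

Under any schedule, the dates of the events adjacent to a given place are nondecreasing, and all dates lie in $[\tau_0,\tau_{n+1}]$. A stable sort by date therefore exchanges only independent transitions. It gives an equivalent sequence with a nondecreasing schedule.

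2. Unroll the firing rule of the CSCG as in \cite[Proposition 1]{BB10}. The class of a firable sequence consists of the vectors $(\underline p)_{p\in M}$ for which some nondecreasing schedule $\tau'$ satisfies
\[
\tau'_{n+1}\le\underline p\quad\text{and}\quad \underline p-\tau'_{b_p}\in Isp(p)\qquad(p\in M).
\]
By sorting, $U(w)$ is obtained when $\tau'$ ranges over all schedules of $w$. It is thus the projection of a consistent system of difference constraints, and is described by shortest paths.

The digraph of this system is $G(w)$ with additional arcs $\underline p\to n+1$, $\underline p\to b_p$ and $b_p\to\underline p$, of weights $0$, $-\lo Isp(p)$ and $\up Isp(p)$. An intermediate visit to a vertex $\underline r$ never shortens a path: $b_r\to\underline r\to b_r$ has nonnegative weight, and $b_r\to\underline r\to n+1$ duplicates an arc of $G(w)$. Hence
\[
d_{pq}=\up Isp(p)+\min\bigl(dist(n+1,b_p),\ dist(b_q,b_p)-\lo Isp(q)\bigr),
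\]
and (\ref{pot}) gives (\ref{cls}).
\end{proof}

\subsection{Removing interleaving from P-TPN}

We begin with an example on which the untimed method fails. Take two marked places $p_1,p_2$ with interval $[1,2]$, and transitions $a,b$ with $Pre(a)=Post(a)=\{p_1\}$ and $Pre(b)=Post(b)=\{p_2\}$. Transition $a$ can have fired exactly $i$ times at date $\theta$ iff $i\le\theta\le2i+2$, and likewise for $b$. So the trace of $a^ib^j$ is feasible iff $i\le 2j+2$ and $j\le2i+2$. Neither the set of all members of feasible traces nor the set of their least members is regular.

We now define other representatives. A \emph{timed word} is a word $x_0\chi x_1\chi\cdots\chi x_k$ with blocks $x_j\in T^*$, where $\chi$ stands for one time unit. It defines the sequence $w=x_0\cdots x_k$ and a vector $\tau$: the start has date $0$, the events of $x_j$ have date $j$, and the end has date $k$. Fix a total order on $T$. The timed word is \emph{canonical} if:
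\begin{itemize}
\item[(C1)] $w$ is legal and leads to $F$, and $\tau$ is a schedule of $w$;
\item[(C2)] every event is reachable from $n+1$ by tight arcs of $G(w)$;
\item[(C3)] each block $x_j$ is lexicographically least in its own trace.
\end{itemize}

\begin{proposition}\label{prCan}
The sequence of a canonical timed word is firable. Every feasible trace is the trace of exactly one canonical timed word.
\end{proposition}

\begin{proof}
The first claim follows from (C1) and Proposition \ref{prSched}. Let $w$ belong to a feasible trace. Then $G(w)$ has no negative cycle. Every event $j\le n$ receives an arc from a later event, so every event is reachable from $n+1$. The vector $\tau^*_x=dist(n+1,x)$ is therefore finite and integral, and it is a schedule by the triangle inequality.

By (\ref{pot}), every schedule $\tau$ satisfies $\tau_x-\tau_{n+1}\le\tau^*_x$, with equality iff a tight path leads from $n+1$ to $x$. So (C2) holds exactly for the translates of $\tau^*$, and exactly one of these has $\tau_0=0$.

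Sorting $w$ by this schedule gives a timed word that satisfies (C1) and (C2). The schedule fixes the number of blocks and the events of each block. The trace fixes the order of dependent events. The only remaining freedom is to replace blocks by equivalent ones, and (C3) removes it.
\end{proof}

In the example, for $j\le i\le2j+2$, the canonical word fires $a$ at dates $1,\dots,i$ and the $k$-th $b$ at date $\min(2k,\,i-j+k)$. Thus $b$ first runs as slowly as possible and then as fast as possible. A finite automaton can check this shape without counting. The next theorem shows that this is always so.

\begin{theorem}\label{thP}
Every safe P-TPN has, for every target set $F$, a computable irredundant graph with at most $2^{|T|}(K+2)^{O(|P|^2)}$ nodes. The last node of an accepting path with sequence $w$ determines the class $U(w)$.
\end{theorem}

\begin{proof}
By Proposition \ref{prCan}, it suffices to accept each canonical timed word along exactly one path, to accept no other word, and to evaluate (\ref{cls}) at the final nodes.

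\medskip\noindent\emph{Layers.} Consider a timed word satisfying (C1). For $0\le i\le n$ and $p\in P$, introduce a vertex $(i,p)$, called a \emph{port of level $i$}. To \emph{tie} two vertices is to join them by arcs of slack $0$ in both directions. Layer $L_0$ ties event $0$ to all ports of level $0$. For $1\le e\le n+1$, layer $L_e$ consists of the following arcs.
\begin{itemize}
\item For $p\in \Adj(t_e)$, let $I(p,t_e)=[l,u]$ and $\nu=\tau_e-\tau_{\lambda_{e-1}(p)}$. There is an arc $e\to(e-1,p)$ of slack $\nu-l$ and, if $u<\infty$, an arc $(e-1,p)\to e$ of slack $u-\nu$.
\item If $e\le n$, port $(e,p)$ is tied to $e$ when $p\in \Adj(t_e)$, and to $(e-1,p)$ otherwise.
\end{itemize}
Contracting the ties identifies $(i,p)$ with $\lambda_i(p)$ and gives back $G(w)$ with its slacks. The \emph{past} $L_0\cup\dots\cup L_i$ and the \emph{future} $L_{i+1}\cup\dots\cup L_{n+1}$ share only the ports of level $i$.

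Let $H=2K+1$. Let $D_i(p,q)$ be the least slack of a path from $(i,p)$ to $(i,q)$ in the past, capped at $H$. Let $R_i$ be the relation on $P\cup\{\fin\}$ that records reachability by tight arcs in the future, among the ports of level $i$ and the event $n+1$.

Slacks are nonnegative, so capping them at $H$ does not change capped distances. Cutting paths at the ports of one level then shows that:
\begin{itemize}
\item[(a)] $D_0=0$, and $D_e$ is computable from $D_{e-1}$ and the capped layer $L_e$;
\item[(b)] $R_n$ is computable from the capped layer $L_{n+1}$, and $R_{e-1}$ from $R_e$ and the capped layer $L_e$;
\item[(c)] a tight path leads from $n+1$ to $(i,p)$ iff $p$ is reachable from $\fin$ in the relation $R_i\cup\{(q,r)\mid D_i(q,r)=0\}$.
\end{itemize}
Every event $e\le n$ is tied to a port of level $e$. Hence (C2) holds iff the condition in (c) holds for all $i$ and $p$.

\medskip\noindent\emph{Nodes and edges.} A node is a tuple $(M,\nu,S,D,R)$. Here $M$ is a marking, $S\subseteq T$, $D$ is a $P\times P$ matrix over $\{0,\dots,H\}$, and $R$ is a relation on $P\cup\{\fin\}$. The integer $\nu_p$ is the time since the last event adjacent to $p$, or since the start, capped at $3K+1$. We keep only the tuples in which every place is reachable from $\fin$ in $R\cup\{(q,r)\mid D(q,r)=0\}$.

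The capped value $\nu_p$ decides whether the true value lies in $I(p,t)$. It also determines the capped slacks of the next layer: if the cap is reached and the constraint holds, then $u=\infty$ and $\nu_p-l\ge H$.
\begin{itemize}
\item The initial nodes are those of the form $(M_0,0,\emptyset,0,R)$.
\item An edge $\chi$ increments each $\nu_p$ up to the cap, empties $S$, and keeps $M$, $D$ and $R$.
\item An edge $t$ from $(M,\nu,S,D,R)$ to $(M',\nu',S',D',R')$ requires that $t$ be legal at $M$, that $t\notin S$, and that $\nu_p\in I(p,t)$ for all $p\in \Adj(t)$. The marking $M'$ is the successor of $M$, and $\nu'$ is $\nu$ reset to $0$ on $\Adj(t)$. The set $S'$ consists of the members of $S\cup\{t'\mid t'<t\}$ that are independent of $t$. Finally, $D'$ is obtained from $D$ by (a), and $R$ is obtained from $R'$ by (b).
\item A node is final if $M\in F$, $\nu_p\in I(p,\fin)$ for all $p$, and $R$ is the relation given by the end layer.
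\end{itemize}

\noindent\emph{Correctness.} Along an accepting path, the label determines $M,\nu,S,D$ from left to right. It then determines $R$ from right to left. So a timed word has at most one accepting path, and the components $D,R$ on this path are the true $D_i,R_i$.

The tests on $M$ and $\nu$ express (C1). Given (C1), the restriction on tuples expresses (C2). A word is least in its trace iff it has no factor $txt'$ with $t'<t$ and $t'$ independent of every letter of $tx$ \cite{AK79}. The tests on $S$ therefore express (C3). The accepted timed words are exactly the canonical ones.

\medskip\noindent\emph{Classes.} At a final node, $D$ and the end layer give the values $\sigma(n+1,b_p)$ and $\sigma(b_q,b_p)$ capped at $H$. If $\up Isp(p)=\infty$, then $d_{pq}=\infty$. Otherwise $\sigma(n+1,b_p)\le\nu_p\le K$, so these two numbers are known exactly. If $\sigma(b_q,b_p)$ or $\nu_q$ is at least $2K+1$, the second argument of the minimum in (\ref{cls}) exceeds $K$, with true values and with capped values alike. If not, it is known exactly. In all cases, evaluating (\ref{cls}) on the capped values gives the exact bound.
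\end{proof}

As an example, take the net of \cite[Figure 2.a]{BB10}. Its marked places $p_1,p_2$ have intervals $[1,3]$ and $[2,4]$. Transitions $t_1<t_2$ move their tokens to $p_3,p_4$, which have intervals $[1,1]$ and $[2,2]$. The canonical word of the trace $\{t_1t_2,t_2t_1\}$ is $\chi\chi t_1t_2$. Both new tokens have age $0$, and $\sigma(1,2)=\sigma(2,1)=1$. Formula (\ref{cls}) gives $-2\le\underline p_3-\underline p_4\le0$, which is the union found in \cite{BB10}.

Any irredundant graph can be made deterministic over $T$, at the cost of another exponential, by erasing $\chi$ and applying the subset construction. A reachable subset contains at most one final node, so the classes are kept.

Final nodes cannot be dispensed with. Take two disjoint chains of transitions $a,c,c'$ and $b,d,d'$, each with input intervals $[0,1],[2,2],[1,1]$ and with its first place marked. The sequences $abcc'$ and $badd'$ are the only firable members of their traces, so both $ab$ and $ba$ must occur as prefixes. This residual repetition is bounded, however. Once the nodes that lead to no final node are deleted, at most one path from the initial nodes has a given trace and a given last node. Indeed, two such paths would extend to two accepting paths with the same trace.

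\section{A-Time Petri Nets}

\subsection{Removing interleaving from A-TPN}

An A-TPN has an interval $Isa(p,t)$ on each input arc. We use the strong semantics of \cite{BB10} and consider the runs in which no arc dies. A transition $t$ needs the age of each input token $p$ to lie in $Isa(p,t)$. A token in $p$ may not become older than
\[
u(p)=\min\{\up Isa(p,t)\mid p\in Pre(t)\},\qquad \min\emptyset=\infty .
\]
A CSCG class has one variable for each arc leaving a marked place.

\begin{theorem}\label{thA}
Theorem \ref{thP} holds for safe A-TPN.
\end{theorem}

\begin{proof}
In (\ref{sys}), take $I(p,t)=[\lo Isa(p,t),u(p)]$ for $p\in Pre(t)$, and $I(p,\fin)=[0,u(p)]$ for $p\in M$. A transition with an empty interval never fires. Part 1 of Proposition \ref{prSched}, Proposition \ref{prCan} and the construction of the graph are unchanged.

In part 2 of Proposition \ref{prSched}, add one vertex for each arc $(r,t)$ with $r\in M$. A detour from $b_r$ to $n+1$ through this vertex has weight $\up Isa(r,t)\ge u(r)$, so it is again useless. The bound on the difference between the variables of distinct arcs $(p,t)$ and $(q,t')$ is therefore (\ref{cls}), with $\up Isa(p,t)$ and $\lo Isa(q,t')$ in place of $\up Isp(p)$ and $\lo Isp(q)$. If $\up Isa(p,t)$ is finite, then $\nu_p\le u(p)\le K$, so the capping argument applies.
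\end{proof}

\subsection{Networks of timed automata}

Consider a network of timed automata with pairwise disjoint sets of clocks, synchronizing on shared actions \cite{GHSW19}. Guards are conjunctions of comparisons of a clock with an integer, and invariants, if any, are upper bounds. Let $T$ be the set of global transitions, that is, of tuples of edges that synchronize. Two of them are independent if they involve disjoint sets of automata. Tuples of locations play the role of markings, and a sequence is legal if it follows the edges of each automaton.

\begin{theorem}\label{thN}
Every such network has a computable exact graph with one accepting path per feasible trace. If all constraints are non-strict, this graph is irredundant.
\end{theorem}

\begin{proof}
Replace the places in (\ref{sys}) by \emph{registers}, one per automaton and one per clock. A transition \emph{tests} the registers of its automata against $[0,\infty)$. It tests their clocks against its guards and the invariants of its source locations. It \emph{overwrites} the registers of its automata and of the clocks that it resets. The end tests every register, against the current invariant or $[0,\infty)$. Let $\lambda_i(p)$ be the last event up to $i$ that overwrites $p$, or $0$.

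Independent transitions use disjoint registers, and dependent ones both test and overwrite a common register. Hence part 1 of Proposition \ref{prSched} holds. For non-strict constraints, so does Proposition \ref{prCan}. In layer $L_e$, put constraint arcs at the tested registers, and tie $(e,p)$ to $e$ or to $(e-1,p)$ according to whether $p$ is overwritten. Reset $\nu$ on the overwritten registers. The construction of Theorem \ref{thP} and its correctness proof then apply.

If some constraints are strict, first build the graph with all of them made non-strict. A system of difference constraints is consistent iff its non-strict version is consistent and no cycle of weight $0$ contains a strict arc. The cycles of weight $0$ are the cycles of tight arcs. Whether an arc of $L_e$ lies on such a cycle is determined by $D_{e-1}$, $L_e$ and, for $e\le n$, $R_e$. Delete each edge of the graph whose layer has a strict arc on a tight cycle. Likewise, make a node non-final if its end layer has one. The remaining accepting paths are exactly those whose traces are feasible in the original network.
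\end{proof}

\section{T-Time Petri Nets}

A T-TPN has an interval $Ist(t)$ on each transition. We use the standard intermediate semantics. In a safe net, the clock of an enabled transition is then the age of its youngest input token. Transition $t$ may fire when its clock is in $Ist(t)$, and time may pass as long as no enabled transition has its clock above its upper bound.

\subsection{Removing interleaving from asymmetric-choice T-TPN}

Let $p^\circ=\{t\mid p\in Pre(t)\}$. A net is \emph{asymmetric-choice} if any two sets $p^\circ,q^\circ$ are disjoint or comparable by inclusion. This class contains the free-choice nets, and in particular the T-TPN with a non-convex union given in the conclusion of \cite{BB10}.

Let $w$ be legal. Each token $c$ that appears along $w$ has a creating event $b(c)$ and a consuming event $d(c)$, with $d(c)=n+1$ if it is never consumed. A \emph{schedule} is now a vector $\tau$ such that:
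\begin{itemize}
\item[(T1)] $\tau_{\lambda_{e-1}(p)}\le\tau_e$ for $1\le e\le n+1$ and $p\in \Adj(t_e)$;
\item[(T2)] $\tau_{d(c)}-\tau_{b(c)}\ge\lo Ist(t_{d(c)})$ for each token $c$ with $d(c)\le n$;
\item[(T3)] $\min_{c\in C}\tau_{d(c)}\le\max_{c\in C}\tau_{b(c)}+\up Ist(z)$ for each $z\in T$ and each set $C$ made of one token from each place of $Pre(z)$.
\end{itemize}
These conditions depend only on the trace. For nondecreasing $\tau$, (T2) says that no transition fires too early. Condition (T3) says that the tokens of $C$ are never present together for longer than $\up Ist(z)$. So the nondecreasing schedules are the dates of runs. By (T1), any schedule can be sorted, and part 1 of Proposition \ref{prSched} holds again.

\begin{proposition}\label{prMax}
In an asymmetric-choice T-TPN, the schedules of a legal sequence are closed under translation and under componentwise maximum.
\end{proposition}

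\begin{proof}
Both operations preserve any constraint of the form $\tau_x\le\max_{y\in Y}\tau_y+k$. Conditions (T1) and (T2) have this form. It remains to show that, given (T1), each instance of (T3) is either automatic or of this form.

The sets $p^\circ$ with $p\in Pre(z)$ all contain $z$, so one of them, say $q^\circ$, contains the others. Let $c^*$ be the token of $C$ in $q$, and let $c\in C$. If $d(c)=n+1$, then (T1) implies $\tau_{d(c^*)}\le\tau_{d(c)}$.

Otherwise, event $d(c)$ also consumes a token of $q$. By legality, no event strictly between $b(c^*)$ and $d(c^*)$ is adjacent to $q$. So either $d(c)\le b(c^*)$ or $d(c)\ge d(c^*)$. In the first case, (T1) implies $\tau_{d(c)}\le\tau_{b(c^*)}$, and the instance is automatic. In the second case, (T1) implies $\tau_{d(c^*)}\le\tau_{d(c)}$.

If the first case occurs for no $c$, the minimum in (T3) is therefore always $\tau_{d(c^*)}$.
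\end{proof}

\begin{theorem}\label{thAC}
Every safe asymmetric-choice T-TPN has, for every target set $F$, a computable irredundant graph.
\end{theorem}

\begin{proof}
Rounding all dates down preserves (T1)--(T3), so a feasible trace has integer schedules. Those with a given end date are bounded above and closed under maximum. They therefore have a greatest element, which we call \emph{latest}. The latest schedules for different end dates are translates of each other. Replace (C2) by the condition that $\tau$ be latest. As in Proposition \ref{prCan}, each feasible trace has exactly one canonical timed word. We show that these words form an effectively regular language. A deterministic automaton for it is then the required graph.

The timed words satisfying (C1) are accepted by a complete deterministic automaton $Z$ that stores the marking and the token ages capped at $K+1$. Condition (C3) is regular, as before.

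For (C2), we use a local test of the kind familiar from discrete convex analysis \cite{Mur03}. An integer schedule $\tau$ is not latest iff $\tau+\delta$ is a schedule for some nonzero $\delta\in\{0,1\}^{n+2}$ with $\delta_{n+1}=0$. One direction is clear. For the other, let $\tau^*\ne\tau$ be the latest schedule with the same end date, and let $m=\max_x(\tau^*_x-\tau_x)\ge1$. By Proposition \ref{prMax}, $\max(\tau,\tau^*-(m-1))$ is a schedule, and it has the required form.

A nondeterministic automaton reading $x_0\chi\cdots\chi x_k$ guesses $\delta$ by marking at least one event other than the end. The vector $\tau+\delta$ violates (T1) iff some constraint $\tau_j\le\tau_e$ of (T1) has $\tau_j=\tau_e$, with $j$ marked and $e$ unmarked. The automaton excludes this by storing one bit per place. It follows that $x_k$ has no marked letter. It also follows that, if the start is marked, then $k\ge1$ and all of $x_0$ is marked.

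Let $x_j^0$ and $x_j^1$ be the unmarked and marked subwords of $x_j$. Sorting by $\tau+\delta$ gives the timed word
\[
x_0^0\ \chi\ x_0^1x_1^0\ \chi\ x_1^1x_2^0\ \chi\cdots\chi\ x_{k-1}^1x_k^0,
\]
where the first $\chi$ is omitted if the start is marked. So $\tau+\delta$ is a schedule iff $Z$ accepts this word. The automaton checks this with finite memory. It feeds unmarked letters to $Z$ at once. It accumulates the map that $x_j^1$ induces on the states of $Z$, and applies this map after the next $\chi$.

Thus, among the words satisfying (C1), those violating (C2) form an effectively regular set. Complementation and intersection finish the proof.
\end{proof}

\begin{corollary}\label{cor}
Consider safe nets that are P-TPN, A-TPN or asymmetric-choice T-TPN.
\begin{enumerate}
\item If $f_n$ is the number of feasible traces of length $n$, then $\sum_nf_nz^n$ is a computable rational function.
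\item It is decidable whether two such nets with the same underlying Petri net, possibly of different kinds, have the same feasible traces.
\end{enumerate}
\end{corollary}

\begin{proof}
Take deterministic irredundant graphs over $T$. Then $f_n$ counts the accepting paths of length $n$ in a finite graph, which gives the first claim. By \cite{Var92}, equality of rational series in partially commuting variables with coefficients in $\mathbb Q$ is decidable. In particular, one can decide whether two finite automata have the same number of accepting paths on every trace. For an irredundant graph, this number is $1$ on the feasible traces and $0$ on the others.
\end{proof}

\subsection{Interleaving in general T-TPN}

Without asymmetric choice, a transition that never fires can coordinate components that never synchronize. We use this to hide a choice in the timing of a trace.

An instance of Post's correspondence problem is a pair of nonerasing morphisms $g,h:\Sigma^*\to\Gamma^*$. A solution is a word $u\in\Sigma^+$ with $g(u)=h(u)$, and its existence is undecidable. Take new letters $a,b,c$, and extend the morphisms by
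\[
g(a)=h(b)=c,\qquad g(b)=h(a)=\varepsilon .
\]
We define three disjoint digraphs, each with a home vertex $o$. A \emph{round} is a walk from $o$ to its first return to $o$.
\begin{itemize}
\item Digraph $A$ has arcs $o\to s\to k_0$ and $k_1\to k_2\to k_3\to f\to o$. An \emph{$i$-path} is a path through fresh inner vertices: two for each successive letter of $g(i)$, then two for each successive letter of $h(i)$. For each $i\in\Sigma$, add an $i$-path from $k_0$ to $k_1$ and another from $k_1$ to itself. Add an $a$-path from $k_2$ to itself and a $b$-path from $k_3$ to itself. The rounds of $A$ correspond bijectively to the words $u\in\Sigma^+a^*b^*$.
\item Digraph $B$ has arcs $o\to s\to\Box\to f\to o$, and $\Box\to\gamma\to\Box$ for each $\gamma\in\Gamma\cup\{c\}$. Its rounds correspond bijectively to the words $v\in(\Gamma\cup\{c\})^*$.
\item Digraph $C$ is the cycle $o\to g\to\star\to h\to o$.
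\end{itemize}
The \emph{body} of $A$ consists of its vertices other than $o,s,f$. For $\varphi\in\{g,h\}$ and $x$ in the body, let $view_\varphi(x)=\gamma$ if $x$ is the first of the two vertices created for a letter $\gamma$ of some $\varphi(i)$. Let $view_\varphi(x)=\Box$ otherwise. The \emph{permitted} triples of $A\times B\times C$ are
\[
(o,o,o),\qquad(s,s,z),\qquad(f,f,z),\qquad(x,view_\varphi(x),\varphi),
\]
where $z\in\{g,\star,h\}$, $x$ is in the body and $\varphi\in\{g,h\}$.

The T-TPN $\mathcal N(g,h)$ has a place for each vertex, and $M_0$ marks the three home vertices. For each arc, it has a transition with interval $[1,\infty)$ that moves the token along this arc. For each triple that is not permitted, it has a \emph{watchdog}: a transition with this triple as preset, an empty postset and interval $[0,0]$. The net is safe even without its timing.

\begin{proposition}\label{prPCP}
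For $F=\{M_0\}$, the feasible traces of $\mathcal N(g,h)$ correspond bijectively to the lists $(u_1,v_1),\dots,(u_m,v_m)$ with $m\ge0$, $u_r\in\Sigma^+a^*b^*$ and $v_r\in\{g(u_r),h(u_r)\}$. In such a trace, each of $A,B,C$ makes $m$ rounds, and the $r$-th rounds of $A$ and $B$ are $u_r$ and $v_r$.
\end{proposition}

\begin{proof}
A watchdog empties the net, so none fires in a run that ends in $M_0$. Moves of different digraphs are independent, and consecutive moves of one digraph are dependent. The trace of such a run is thus a triple of closed walks.

Group the firings by date. Each token moves at most once in a group. Time cannot pass at a triple that is not permitted, so the triple after each group is permitted. Hence the three tokens leave home at the same dates and return at the same dates. While $A$ is in its body, $C$ is at $g$ or at $h$, and it cannot change because no arc joins these vertices. Call this vertex $\varphi$ the \emph{mode} of the round. The token of $B$ follows $view_\varphi$ of the token of $A$. Each letter among these views is followed by $\Box$, so $v_r=\varphi(u_r)$.

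Conversely, a round $(u,\varphi(u))$ is realized by the following \emph{standard traversal}:
\begin{align*}
\varphi=g:&\quad(o,o,o),\ (s,s,g),\ \text{body},\ (f,f,g),\ (f,f,\star),\ (f,f,h),\ (o,o,o);\\
\varphi=h:&\quad(o,o,o),\ (s,s,g),\ (s,s,\star),\ (s,s,h),\ \text{body},\ (f,f,h),\ (o,o,o).
\end{align*}
Here ``body'' stands for the triples $(x,view_\varphi(x),\varphi)$ along the walk of $u$. Successive steps occur one time unit apart, and the moves of a step are fired in the order $A,B,C$.
\end{proof}

\begin{theorem}\label{thT}
Let $F=\{M_0\}$.
\begin{enumerate}
\item If the instance $(g,h)$ has no solution, then $\mathcal N(g,h)$ has an irredundant graph.
\item If it has a solution, then for every exact graph there is a constant $\kappa$ such that, for every $m\ge1$, the graph accepts $2^m$ distinct members of one trace of length $\kappa m$. This also holds when $F$ is the set of all markings.
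\end{enumerate}
Hence some safe T-TPN has no irredundant graph, and it is undecidable whether a given safe T-TPN has one for a given target marking.
\end{theorem}

\begin{proof}
1. We have $g(u)\ne h(u)$ for every $u\in\Sigma^+a^*b^*$, since otherwise erasing $c$ would give a solution. A feasible trace therefore determines the mode of each round.

Take one node for $(o,o,o)$, both initial and final. For each mode, add separate nodes for the other triples of its standard traversals. Join successive triples by a path labeled with the moves of that step. The accepting paths correspond bijectively to the lists of pairs $(u_r,\varphi_r)$, and hence to the feasible traces. Their sequences are firable.

2. Take an exact graph. Eliminate $\chi$, record the current marking in each node, and keep as final only nodes with marking $M_0$. This also reduces the case of all markings to the case $F=\{M_0\}$. Let $N\ge3$ bound the number of nodes, and let $J=N+N!$. Let $u_0$ be a solution, with image $v_0$.

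For $\epsilon\in\{g,h\}^m$, choose an accepting path for the feasible trace whose $r$-th round is
\[
(u_0a^Nb^J,\ v_0c^N)\ \text{ if }\epsilon_r=g,\qquad(u_0a^Jb^N,\ v_0c^N)\ \text{ if }\epsilon_r=h .
\]
Fix $r$, and suppose that $\epsilon_r=g$. For $0\le j\le N$, consider the node reached when $B$ returns to $\Box$ after spelling $v_0c^j$ in its $r$-th round. Two of these nodes coincide. They delimit a loop in which $B$ spells $c^k$, with $1\le k\le N$, while $A$ and $C$ follow closed walks, possibly empty.

Repeating the loop gives feasible traces and does not change the number of rounds of $B$. So neither closed walk enters $o$. Thus $C$ does not move. The walk of $A$, if nonempty, stays within one round and one strongly connected component of the body.

Let $\alpha$ and $\beta$ be the numbers of letters $a$ and $b$ that one repetition adds to $u_r$. Counting the letters $c$ of round $r$ after $j$ repetitions, Proposition \ref{prPCP} gives
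\[
N+jk\in\{N+j\alpha,\ J+j\beta\}\qquad\text{for all }j\ge0 .
\]
Since $J\ne N$, the second alternative holds for at most one $j$. Hence $\alpha=k\ge1$. So the walk of $A$ consists of $k$ turns of the $a$-path in round $r$. Symmetrically, if $\epsilon_r=h$, it consists of $k$ turns of the $b$-path in round $r$.

The $m$ loops lie in different rounds of $B$, so they do not overlap. Repeat each one $N!/k$ more times, with its own value of $k$. We obtain an accepted sequence $w_\epsilon$ in which every round is $(u_0a^Jb^J,\ v_0c^J)$. Its trace does not depend on $\epsilon$, and its length is $\kappa m$ for a constant $\kappa$.

In round $r$ of $w_\epsilon$, the token of $B$ enters $c$ exactly $J$ times. At least $N!>J/2$ of these entries occur while $A$ is on the $a$-path if $\epsilon_r=g$, and while $A$ is on the $b$-path if $\epsilon_r=h$. These two paths have no common vertex. So $w_\epsilon$ determines $\epsilon$, and the $2^m$ sequences are distinct.

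A solvable instance, such as one with $g=h$ on $\Sigma$, gives a net without an irredundant graph. Parts 1 and 2 together give the undecidability.
\end{proof}

\section{Conclusion}

We have shown that the redundancy of interleaving can be removed completely from the finite runs, without dead tokens, of safe P-TPN and A-TPN with closed intervals. One finite graph accepts a single firable sequence per feasible trace and gives the exact convex union of its classes.

The obstacle in T-TPN differs from the obstacle to convexity identified in \cite{BB10}. Measuring a delay from the last input token destroys convexity, but it keeps the schedules closed under maximum, and this is enough for asymmetric-choice nets. The lower bound comes from urgent transitions that can be disabled by several independent events. In their presence, an exact finite graph may need exponentially many interleavings of one trace.

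Our graphs are optimal in the number of accepting paths. They use integer ages and may have more nodes than the CSCG, and we make no claim about their performance in practice. A natural next step is to represent the latest schedules symbolically, so that the construction becomes less sensitive to the size of the constants.

\end{document}
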